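# Bounding the Bias of Log-Normalizer Estimates for Arbitrary Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-likelihoods of unnormalized models are often estimated by importance sampling, and these estimates are too high on average. Wenliang et al. (2019) bound this bias from above, assuming that the weights have finite variance and are bounded away from zero. We bound it from both sides, for all positive integrable weights and all sample sizes. Conditioning on the largest weight gives an explicit one-dimensional integral $A$ such that the bias lies between $0.61A$ and $1.55A$ and differs from $A$ by less than $0.07$ nats. The ratio of the two tends to one as the sample grows, and the constants in the underlying inequality are optimal. Conditioning on the $k$ largest weights reduces the error to $1/(6k^2)$. We also show that a skewed Kullback–Leibler divergence is the leading term of the bias whatever the upper tail of the weights, with an explicit remainder. Finally, we find the best possible bound in terms of the quantities that Wenliang et al. use.

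## 1 Introduction

Estimating a normalizing constant is a basic task in statistics, machine learning and statistical physics. Importance sampling estimates the constant without bias, but applications usually need its logarithm, whose estimate is biased. The same bias is the gap of the importance weighted variational bound (Burda et al., 2016) and the systematic error of exponential averaging for free energies (Zuckerman & Woolf, 2004).

Wenliang et al. (2019) met this problem when evaluating deep kernel exponential families. Their Proposition 1 bounds the bias using the variance of the weights, a lower bound on the weights, and one quantile. Variance, however, can be a poor guide. A region that the proposal almost never visits can make the variance arbitrarily large while barely changing the bias. Even for well-behaved weights, the leading constant of that bound is too large, and there is no accompanying lower bound.

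In this work, we show that a second-order approximation of the logarithm becomes valid *uniformly* once we condition on the largest weight. The other weights are then bounded by a number that is already part of the sum, so neither heavy tails nor the singularity of the logarithm can spoil the approximation. This gives our main result, Proposition 1, which needs none of the three assumptions above.

We then give two direct replacements for the earlier bound. Proposition 2 uses a divergence that is always finite in place of the variance, and has the exact leading term. Proposition 3 keeps the original inputs and cannot be improved. Proofs are in the supplementary material.

## 2 Background

**Importance sampling.** Let $p=\tilde p/Z$ be a density and $q_0$ a proposal with the same support. For independent $y_u\sim q_0$, put
$$
r_u=\frac{\tilde p(y_u)}{q_0(y_u)},\qquad \hat Z_U=\frac1U\sum_{u=1}^U r_u,\qquad B_U=\log Z-\mathbb E\log\hat Z_U\in[0,\infty].
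$$
We use only that the $r_u$ are independent copies of a variable $r>0$ with finite mean $Z$. Write $\chi^2=\operatorname{Var}[r]/Z^2\in[0,\infty]$. By concavity of the logarithm, $B_{U+1}\le B_U$ (Burda et al., 2016, Theorem 1).

For $x>-1$, define
$$
h(x)=x-\log(1+x)=x^2\eta(x),\qquad \eta(x)=\int_0^1\frac{u\,du}{1+ux}.
$$
Then $B_U=\mathbb E\,h(\hat Z_U/Z-1)$. The function $\eta$ is positive, decreasing and convex, with
$$
\eta(0)=\tfrac12,\qquad \eta'(0)=-\tfrac13,\qquad \eta(1)=1-\log2,\qquad \eta(-\tfrac12)=4\log2-2 .
$$

**The variance bound.** Suppose that $0<a<s$, $r\ge a$, and $\Pr(r\le s)\le\rho<\frac12$. Let $t=(a+s)/2$, which is less than $Z$. Building on Liao & Berg (2019), Wenliang et al. (2019, Proposition 1) prove, in our notation,
$$
B_U\le \eta\Big(\frac tZ-1\Big)\frac{\chi^2}{U}+h\Big(\frac aZ-1\Big)\big(4\rho(1-\rho)\big)^{U/2}. \tag{1}
$$
The first coefficient always exceeds $\frac12$, and grows like $\log(Z/t)$ when $t\ll Z$.

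**Laplace transforms.** Frullani's integral (see e.g. Merhav & Sason, 2020) gives
$$
h(x)=\int_0^\infty e^{-\tau}\big(e^{-\tau x}-1+\tau x\big)\frac{d\tau}{\tau},
$$
with a nonnegative integrand. Let $X_1,\dots,X_n$ be i.i.d., centered and greater than $-1/n$, and put $\delta(\tau)=\mathbb Ee^{-\tau X_1}-1\ge0$. Tonelli's theorem and $(1+\delta)^n\ge1+n\delta$ give
$$
\mathbb E\,h\Big(\sum_{i=1}^n X_i\Big)=\int_0^\infty e^{-\tau}\big[(1+\delta(\tau))^n-1\big]\frac{d\tau}{\tau}\ \ge\ n\,\mathbb E\,h(X_1). \tag{2}
$$
The inequality is a form of the superadditivity of risk premiums (Eeckhoudt & Gollier, 2001; Denuit et al., 2011). The identity represents $B_U$ exactly, but through the whole Laplace transform of the weights. Our aim is to bound it by quantiles, truncated moments and divergences.

## 3 Conditioning on the Largest Weights

Let $Q$ be the quantile function of $r$, and write $r_u=Q(\xi_u)$ with independent uniform $\xi_u$. This avoids any difficulty with ties. The mean and variance of the weights below level $x\in(0,1)$ are
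$$
\mu(x)=\frac1x\int_0^xQ,\qquad \sigma^2(x)=\frac1x\int_0^xQ^2-\mu(x)^2,
$$
and both are finite.

Let $V_1>\dots>V_k$ be the $k$ largest of the $\xi_u$. Given these, $\hat Z_U$ has mean and relative variance
$$
m_k=\frac1U\Big[\sum_{j=1}^kQ(V_j)+(U-k)\mu(V_k)\Big],\qquad v_k=\frac{(U-k)\,\sigma^2(V_k)}{(Um_k)^2}.
$$
Suppressing the dependence on $U$, define
$$
H_k=\log Z-\mathbb E\log m_k\ge0,\qquad W_k=\mathbb E\,v_k,\qquad A_k=H_k+\tfrac12W_k .
$$
The main case is $k=1$. With $M(x)=Q(x)+(U-1)\mu(x)$, it reads
$$
A_1=\int_0^1\left[\log\frac{UZ}{M(x)}+\frac{(U-1)\sigma^2(x)}{2M(x)^2}\right]Ux^{U-1}\,dx. \tag{3}
$$

**Proposition 1.** *Let $r>0$ have finite mean, and let $1\le k\le U$.*

*(a) We have $W_k\le\frac1{4k}$ and*
$$
H_k+(1-\log2)\,W_k\ \le\ B_U\ \le\ H_k+(4\log2-2)\,W_k. \tag{4}
$$
*Neither constant can be improved, even for $k=1$ and $U=2$.*

*(b) If $B_U<\infty$, then*
$$
|B_U-A_k|\le\min\Big(\frac{9A_k}{4k},\ \frac1{6k^2}\Big).
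$$

*(c) If $r$ is not constant and $B_U$ is finite for some $U$, then $B_U/A_1\to1$ as $U\to\infty$.*

The proof is in Appendix A. By (4), $B_U$ is finite exactly when $A_1$ is. Since $1-\log2=0.3068\ldots$ and $4\log2-2=0.7725\ldots$, we then have
$$
0.61\,A_1\le B_U\le1.55\,A_1,\qquad |B_U-A_1|\le\log2-\tfrac58<0.07. \tag{5}
$$
The first estimate is informative when the bias is small, and the second when it is large.

Proposition 1 also locates the source of a large bias. Replacing all weights but the largest by their conditional mean changes $\mathbb E\log\hat Z_U$ by at most $\log2-\frac12<0.2$.

### 3.1 Behavior at Large Sample Sizes

When the bias is small, an expectation over a single weight suffices. For $U\ge2$, let
$$
D_U=U\,\mathbb E\,h\Big(\frac{r/Z-1}{U}\Big)=U\cdot\mathrm{KL}\Big(q_0\,\Big\|\,\big(1-\tfrac1U\big)q_0+\tfrac1U\,p\Big).
$$
Because $h(x)\le|x|$ for $x\ge-\frac12$, this is always finite, and $D_U\to0$ by dominated convergence. Writing $UD_U=\mathbb E\big[(r/Z-1)^2\,\eta\big((r/Z-1)/U\big)\big]$ shows that
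$$
D_U\le\frac{\chi^2}{2(U-1)},\qquad UD_U\to\frac{\chi^2}2\in[0,\infty]. \tag{6}
$$
The limit uses monotone convergence on $\{r>Z\}$ and bounded convergence elsewhere.

**Proposition 2.** *For all $U\ge2$, $B_U\ge D_U+\frac14D_U^2$. If $N:=\min(U,1/D_U)\ge10$, then*
$$
B_U\le D_U+16D_U^2+e^{-N/14}\big(1+B_{\lfloor U/2\rfloor}\big). \tag{7}
$$
*If in addition $0<a\le s$, $r\ge a$ and $\Pr(r<s)\le\rho<1$, then*
$$
B_U\le D_U+16D_U^2+e^{-N/7}\Big(\frac N5+\log\frac{Z}{(1-\rho)s}\Big)+\rho^U\log\Big(1+\frac Za\Big). \tag{8}
$$
*For every nonconstant $r$ whose bias is finite at some sample size, and all large $U$,*
$$
\tfrac14D_U^2\le B_U-D_U\le17D_U^2. \tag{9}
$$

The proof is in Appendix B. Bound (8) improves on (1) in three ways.

- It allows infinite variance and any $\rho<1$.
- For nonconstant weights, its ratio to the true bias tends to one. With finite variance, the ratio for (1) tends to $2\eta(t/Z-1)>1$.
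- The coefficient of $\log(1/a)$ falls from $(4\rho(1-\rho))^{U/2}$ to $\rho^U$. This is optimal, since an atom of mass $\rho$ at $a$ forces $B_U\ge\rho^Uh(a/Z-1)$.

Together, (6) and (9) show that $UB_U\to\chi^2/2$ whenever the bias is eventually finite. For such weights, the bias is $O(1/U)$ if and only if the variance is finite.

### 3.2 Bounds from Summary Statistics

Suppose now that only the inputs to (1) are known. Fix $0<a<s$ and $0\le\rho<1$. Let $\mathcal C$ be the class of laws with a given mean and a given finite variance such that $r\ge a$ and $\Pr(r<s)\le\rho$. The last two conditions say that $Q\ge G$ almost everywhere, where $G=a$ on $(0,\rho]$ and $G=s$ on $(\rho,1)$.

**Proposition 3.** *If $\mathcal C$ is nonempty, it contains a law with quantile function*
$$
Q_*(x)=\begin{cases}G(x),&x\le x_*,\\ \max(G(x),b),&x>x_*,\end{cases}
$$
*for some $x_*\in[0,1)$ and $b>0$. This law maximizes $B_U$ over $\mathcal C$ for every $U$.*

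The proof is in Appendix C. The law has at most three atoms, $x_*$ and $b$ are found by matching two moments, and (2) then gives its bias.

The resulting bound is never larger than (1). Indeed, when $\rho<\frac12$, (1) applies to $Q_*$ with any $s'\in(a,s)$ in place of $s$, and we may let $s'\uparrow s$. Without the quantile constraint, the extremal law is the classical two-point one (Bennett, 1962; Denuit et al., 1998), and our proof adapts the quadratic majorant used there.

### 3.3 Previous Attempts at Bounding the Bias

Maddison et al. (2017) and Nowozin (2018) expand the bias in $1/U$ under higher moment assumptions. Domke & Sheldon (2018) obtain the limit $\chi^2/2$ from a moment of order above two and an inverse moment. Later work extends such expansions to Rényi bounds, gradients and parameter estimates (Daudel et al., 2023; Daudel & Roueff, 2024; Chérief-Abdellatif et al., 2025). An expansion with the variance as its leading coefficient cannot describe infinite-variance weights.

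Other results treat particular families. Zuckerman & Woolf (2004) use stable limit laws for power tails. Palassini & Ritort (2011) and Daudel et al. (2023) study log-normal and related weights in several scaling regimes. In contrast, (5) is a single statement covering every law and every sample size.

Huang & Courville (2019) give a finite-sample upper bound involving the standard deviation of $\log\hat Z_U$. Struski et al. (2023) prove $B_U\le\log\mathbb E[Z/\hat Z_U]$. Both bounds are one-sided and require another nonlinear moment of the whole average. Chatterjee & Diaconis (2018) and Block & Shetty (2026) determine sample sizes for estimating $Z$ without a variance assumption; the latter use a truncated second moment related to $D_U$. Their guarantees do not control $\mathbb E\log\hat Z_U$, which rare small values of $\hat Z_U$ can dominate.

Conditioning on the largest summand goes back at least to Darling (1952), and separating the maximum from a truncated sum is standard in moment inequalities (Hitczenko & Montgomery-Smith, 2001). What we add is a sharp, uniform comparison of the remaining Jensen gap with a variance (Lemma 4), and the resulting characterization of the bias.

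## 4 Examples

**A missed mode.** Let $r=1+\gamma/\epsilon$ with probability $\epsilon$ and $r=1$ otherwise, so that $Z=1+\gamma$. Fix $U$ and $\gamma>0$, and let $\epsilon\to0$. The variance diverges, and so does (1). On the other hand, $m_1=1$ and $v_1=0$ with probability at least $1-U\epsilon$, and always $1\le m_1\le1+\gamma/\epsilon$. Both sides of (4) therefore converge to $\log(1+\gamma)$.

**Heavy tails.** Integration by parts gives
$$
D_U=\int_0^\infty\frac{y}{U+y}\Pr(r/Z-1>y)\,dy+O(1/U).
$$
If the bias is eventually finite, (9) now yields the following rates, for $c>0$.

| $\Pr(r/Z>y)\sim$ | $B_U\sim$ |
|---|---|
| $c\,y^{-2}$ | $c\,U^{-1}\log U$ |
| $c\,y^{-\alpha}$, $1<\alpha<2$ | $c\,\pi\,U^{1-\alpha}/\sin(\pi(\alpha-1))$ |
| $c\,y^{-1}(\log y)^{-1-\gamma}$, $\gamma>0$ | $c\,\gamma^{-1}(\log U)^{-\gamma}$ |

The middle row recovers the power law of Zuckerman & Woolf (2004). In the last row no moment of order above one exists. Bound (1) is infinite in all three.

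**Log-normal weights.** Let $\log r\sim\mathcal N(-\kappa^2/2,\kappa^2)$, and let $\Phi$ be the standard normal distribution function. At $x=\Phi(z)$,
$$
Q(x)=e^{\kappa z-\kappa^2/2},\qquad \mu(x)=\frac{\Phi(z-\kappa)}{\Phi(z)},\qquad \sigma^2(x)=e^{\kappa^2}\frac{\Phi(z-2\kappa)}{\Phi(z)}-\mu(x)^2 .
$$
Substituting in (3) gives the bias to within $0.07$ nats for every pair $(\kappa,U)$. This includes the transition between accurate estimation and weight collapse.

## 5 Discussion

After conditioning on the largest weight, two moments of the remaining weights determine the bias up to small universal errors. This removes the variance, positive lower bound and quantile assumptions from (1), and supplies a matching lower bound. At large sample sizes the bias is governed by $D_U$, of which the familiar $\chi^2/(2U)$ is the finite-variance form.

Like (1), our bounds involve population quantities, including $Z$. Plugging in estimates does not by itself give a confidence bound, since a sample cannot reveal a mode it has missed. Such a guarantee needs further information about the upper tail of the weights.

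## References

- Bennett, G. Probability inequalities for the sum of independent random variables. *JASA*, 1962.
- Block, A. and Shetty, A. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
- Burda, Y., Grosse, R., and Salakhutdinov, R. Importance weighted autoencoders. *ICLR*, 2016.
- Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- Chérief-Abdellatif, B.-E., Douc, R., Doucet, A., and Marival, H. On the asymptotics of importance weighted variational inference. arXiv:2501.08477, 2025.
- Darling, D. A. The influence of the maximum term in the addition of independent random variables. *Trans. AMS*, 1952.
- Daudel, K., Benton, J., Shi, Y., and Doucet, A. Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. *JMLR*, 2023.
- Daudel, K. and Roueff, F. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.
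- Denuit, M., Eeckhoudt, L., and Menegatti, M. A note on subadditivity of zero-utility premiums. *ASTIN Bulletin*, 2011.
- Denuit, M., Lefèvre, C., and Shaked, M. The $s$-convex orders among real random variables, with applications. *Math. Inequal. Appl.*, 1998.
- Domke, J. and Sheldon, D. Importance weighting and variational inference. *NeurIPS*, 2018.
- Eeckhoudt, L. and Gollier, C. Which shape for the cost curve of risk? *J. Risk and Insurance*, 2001.
- Hitczenko, P. and Montgomery-Smith, S. Measuring the magnitude of sums of independent random variables. *Ann. Probab.*, 2001.
- Huang, C.-W. and Courville, A. Note on the bias and variance of variational inference. arXiv:1906.03708, 2019.
- Liao, J. G. and Berg, A. Sharpening Jensen's inequality. *The American Statistician*, 2019.
- Maddison, C. J. et al. Filtering variational objectives. *NeurIPS*, 2017.
- Merhav, N. and Sason, I. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 2020.
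- Nowozin, S. Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. *ICLR*, 2018.
- Palassini, M. and Ritort, F. Improving free-energy estimates from unidirectional work measurements: theory and experiment. *Phys. Rev. Lett.*, 2011.
- Struski, Ł., Mazur, M., Batorski, P., Spurek, P., and Tabor, J. Bounding evidence and estimating log-likelihood in VAE. *AISTATS*, 2023.
- Wenliang, L. K., Sutherland, D. J., Strathmann, H., and Gretton, A. Learning deep kernels for exponential family densities. *ICML*, 2019. arXiv:1811.08357.
- Zuckerman, D. M. and Woolf, T. B. Systematic finite-sampling inaccuracy in free energy differences and other nonlinear quantities. *J. Stat. Phys.*, 2004.

# Supplementary material

Rescaling $r$, $a$ and $s$ together changes none of the statements, so we take $Z=1$ throughout.

## A Two-sided bounds on the bias

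**Proof of Proposition 1.** Given $V_1,\dots,V_k$, the other $U-k$ uniform variables, taken in random order, are independent and uniform on $(0,V_k)$. Thus $U\hat Z_U/Q(V_k)$ is conditionally distributed as the sum $S$ in Lemma 4 below, with
$$
n=U-k,\qquad c=\sum_{j\le k}\frac{Q(V_j)}{Q(V_k)}\ge k,\qquad T=\frac{Um_k}{Q(V_k)}\ge k,\qquad v=v_k .
$$
Let $g=\log m_k-\mathbb E[\log\hat Z_U\mid V_1,\dots,V_k]$. Then
$$
\mathbb E[h(\hat Z_U-1)\mid V_1,\dots,V_k]=h(m_k-1)+g .
$$
All terms are nonnegative, and $\mathbb Em_k=1$. Hence
$$
B_U=H_k+\mathbb Eg,\qquad H_k=\mathbb E\,h(m_k-1).
$$
Taking expectations in Lemma 4 gives the inequalities in (a). It also gives (b), because $W_k\le2A_k$.

*Optimality of the constants.* Let $U=2$ and $k=1$. Let $r$ be proportional to a variable equal to $\epsilon$ with probability $\rho$ and to $1$ otherwise. If $V_1\le\rho$, then $g=v_1=0$. If $V_1>\rho$, put $\theta=1-\rho/V_1$. As $\epsilon\to0$, with bounded convergence,
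$$
g\to g_0=\log(1+\theta)-\theta\log2,\qquad v_1\to v_0=\frac{\theta(1-\theta)}{(1+\theta)^2}.
$$
The ratio $g_0/v_0$ extends continuously to $\theta\in[0,1]$, with value $1-\log2$ at $0$ and $4\log2-2$ at $1$.

The limit of $(B_2-H_1)/W_1$ is the average of $g_0/v_0$ over $V_1\in(\rho,1)$, with density proportional to $V_1v_0=\rho\,\theta/(1+\theta)^2$. As $\rho\to1$, $\theta\to0$ uniformly. As $\rho\to0$, $\theta\to1$ pointwise, and bounded convergence applies after cancelling the factor $\rho$. Both constants are therefore approached.

*Part (c).* By monotonicity, $B_U$ is finite for all large $U$. Put $\omega=Q(V_1)/(Um_1)=1/T$. Lemma 4 gives
$$
|B_U-A_1|\le\tfrac98\,\mathbb E[v_1\omega].
$$
Fix $\epsilon\in(0,\frac14)$. Since $\mu$ increases to $1$, there is an $x_0\in(0,1)$ with $\mu(x_0)\ge1-\epsilon/2$. For $U\ge2/\epsilon$, on the event $V_1\ge x_0$,
$$
m_1(1-\omega)=(1-1/U)\,\mu(V_1)\ge1-\epsilon .
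$$
This has two consequences on that event. First, $\omega>2\epsilon$ implies $m_1\ge1+\epsilon$, which has probability at most $H_1/h(\epsilon)$ by Markov's inequality. Second, $Um_1\ge Q(V_1)+U/2$, so
$$
v_1\le\frac U{x_0}\int_0^{V_1}\frac{Q(x)^2\,dx}{(Q(x)+U/2)^2}\le\gamma_U:=\frac1{x_0}\,\mathbb E\frac{Ur^2}{(r+U/2)^2}.
$$
The last integrand is at most $r/2$ and tends to zero, so $\gamma_U\to0$. Altogether,
$$
\mathbb E[v_1\omega]\le2\epsilon W_1+\frac{\gamma_UH_1}{h(\epsilon)}+x_0^U .
$$
By (4), $H_1\le B_U$ and $W_1\le4B_U$. By (2) and (6), $\liminf UB_U>0$, so $x_0^U=o(B_U)$. Hence $\limsup|B_U-A_1|/B_U\le9\epsilon$, and $\epsilon$ was arbitrary. ∎

**Lemma 4.** *Let $c\ge1$, and let $Y_1,\dots,Y_n$ be i.i.d. with values in $[0,1]$. Put*
$$
S=c+\sum_{i=1}^nY_i,\qquad T=\mathbb ES,\qquad v=\frac{\operatorname{Var}[S]}{T^2},\qquad g=\log T-\mathbb E\log S .
$$
*Then $v\le\frac1{4c}$, and*
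$$
(1-\log2)\,v\le g\le(4\log2-2)\,v,\qquad \Big|g-\frac v2\Big|\le\frac{9v}{8T}\le\frac1{6c^2}.
$$

**Proof.** Since $\operatorname{Var}[Y_1]\le\mathbb EY_1$, we have $v\le(T-c)/T^2$. Maximizing over $T$ gives $v\le1/(4c)$ and $v/T\le4/(27c^2)$. It remains to compare $g$ with $v$. We may assume $v>0$, so that $n\ge1$ and $T>1$.

*Lower bound.* Apply (2) to $X_i=(Y_i-\mathbb EY_i)/T\in(-1/n,1/T]$. As $\eta$ is decreasing and convex,
$$
\frac gv\ge\eta(1/T)\ge\max\Big(1-\log2,\ \frac12-\frac1{3T}\Big). \tag{10}
$$

*Reduction to an inverse moment.* The function
$$
w\mapsto\eta(1/w-1)=\int_0^1\frac{uw\,du}{(1-u)w+u}
$$
is concave on $(0,\infty)$. Apply Jensen's inequality to $w=T/S$ under the probability measure with density $(S/T-1)^2/v$. This gives
$$
\frac gv\le\eta\Big(\frac1R-1\Big),\qquad R:=\frac{T\,\mathbb E[1/S]-1}{v}. \tag{11}
$$
We will show that
$$
R\le\min\big(2,\ (1-1/T)^{-2}\big). \tag{12}
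$$

*Reduction to a binomial.* This step is the comparison of Bennett (1962). Let $b=\mathbb EY_1^2/\mathbb EY_1\in(0,1]$ and $\theta=\mathbb EY_1/b\in(0,1)$. For $\lambda>0$, the function $(1-e^{-\lambda y})/y=\int_0^\lambda e^{-uy}du$ is convex in $y$. Jensen's inequality under the size-biased law of $Y_1$ therefore gives
$$
\mathbb Ee^{-\lambda Y_1}\le1-\theta+\theta e^{-\lambda b}.
$$
Since $1/S=\int_0^\infty e^{-\lambda S}d\lambda$, replacing $S$ by $c+bK$ with $K\sim\mathrm{Bin}(n,\theta)$ can only increase $\mathbb E[1/S]$. The replacement preserves the mean and variance, and $R$ is invariant under scaling.

Set $c'=c/b\ge1$ and $T'=c'+n\theta=T/b\ge T$, and let $K'\sim\mathrm{Bin}(n-1,\theta)$. Conditioning on one Bernoulli summand at a time,
$$
T'\,\mathbb E\frac1{c'+K}-1=\mathbb E\frac{n\theta-K}{c'+K}=n\theta(1-\theta)\,\mathbb E\frac1{(c'+K')(c'+K'+1)} .
$$
Writing the last fraction as a beta integral, we obtain
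$$
R\le T'^2\int_0^1x(1-x)^{c'-1}(1-\theta x)^{n-1}dx .
$$

*Bounding the integral.* Put $\ell=c'+n-1\ge1$. Define $\beta\in[\theta,1]$ by $(\ell-1)\beta=c'-1+(n-1)\theta$, taking $\beta=\theta$ if $\ell=1$. Let $y=\ell\beta$, so that $y=T'-1+\beta-\theta\ge T'-1$. The weighted AM–GM inequality and an integration by parts give
$$
R\le(1+y)^2J,\qquad J:=\int_0^1x(1-\beta x)^{\ell-1}dx=\frac{1-(1+y)(1-\beta)^\ell}{y(y+\beta)} .
$$
In particular $J\le y^{-2}$, so $R\le(1+1/y)^2\le(1-1/T)^{-2}$. To prove $R\le2$, we consider three cases.

- If $y\le1$, use $J\le\frac12$.
- If $y\ge3$, use $(1+1/y)^2\le\frac{16}9$.
- If $1<y<3$, then $(1+y)(1+y^2)\ge(1+y)^3/2\ge e^y$. The second inequality holds at $y=1$ and $y=3$, and between them by concavity of $3\log(1+y)-y$. Next, $(1-\beta)^{1/\beta}\ge(1-\beta)/e$ and Bernoulli's inequality give
$$
(1+y)(1-\beta)^\ell\ge(1+y)e^{-y}(1-\beta)^y\ge\frac{(1-\beta)^y}{1+y^2}\ge\frac{1-y\beta}{1+y^2}.
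$$
Hence $J\le1/(1+y^2)$, and $R\le(1+y)^2/(1+y^2)\le2$.

This proves (12).

*Upper bound.* By (12), $1/R-1\ge-z$, where $z=\min(\frac12,\frac2T)$. Thus (11) gives $g/v\le\eta(-z)\le4\log2-2$. By convexity of $\eta$ on $[-\frac12,0]$,
$$
\eta(-z)\le\frac12+(8\log2-5)z\le\frac12+\frac9{8T}.
$$
Together with (10), this proves the lemma. ∎

## B The divergence is the leading term

**Proof of Proposition 2.** Write $D=D_U$, $X=(r-1)/U$, $\delta(\tau)=\mathbb Ee^{-\tau X}-1$, and
$$
L(\tau)=\mathbb Ee^{-\tau\hat Z_U}=e^{-\tau}(1+\delta(\tau))^U .
$$
By (2),
$$
D=U\int_0^\infty e^{-\tau}\delta\,\frac{d\tau}\tau,\qquad B_U-D=\int_0^\infty e^{-\tau}\big[(1+\delta)^U-1-U\delta\big]\frac{d\tau}\tau. \tag{13}
$$
The function $\delta$ is convex with $\delta(0)=0$, so $\delta(\tau)/\tau$ is nondecreasing.

*Lower bound.* The bracket in (13) is at least $\binom U2\delta^2$. Moreover,
$$
\int_0^\infty e^{-\tau}\delta^2\frac{d\tau}\tau\ge\Big(\int_0^\infty e^{-\tau}\delta\,d\tau\Big)^2\ge\Big(\frac DU\Big)^2 .
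$$
The first step is Cauchy–Schwarz. The second holds because the nondecreasing functions $\tau$ and $\delta(\tau)/\tau$ are nonnegatively correlated under the exponential law. Thus $B_U-D\ge\frac{U-1}{2U}D^2\ge D^2/4$.

*Small $\tau$.* Assume $N\ge10$, and let $\Lambda=N/5\ge2$. Both $e^{-\tau x}-1+\tau x$ and $h(x)$ vanish at $x=0$, as do their first derivatives. For $\tau\ge2$ and $x\ge-1/U$, the ratio of their second derivatives is
$$
\tau^2e^{-\tau x}(1+x)^2\le\tau^2e^{(2-\tau)x}\le\tau^2e^{(\tau-2)/U}.
$$
Hence $U\delta(\tau)\le\tau^2e^{(\tau-2)/U}D$ for $\tau\ge2$. The case $\tau=2$ and convexity give $U\delta(\tau)\le2D\tau$ for $\tau\le2$. Now $\Lambda\le U/5$, $e^{1/5}\le\sqrt{3/2}$, $D\le\frac1{10}$ and $D\Lambda\le\frac15$. So on $[0,\Lambda]$,
$$
U\delta(\tau)\le D\max\big(2\tau,\sqrt{3/2}\,\tau^2\big)\le\tau/4. \tag{14}
$$
The bracket in (13) is at most $\frac12(U\delta)^2e^{U\delta}$. The interval $[0,\Lambda]$ therefore contributes at most
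$$
\frac{D^2}2\left[\int_0^\infty\tfrac32\tau^3e^{-3\tau/4}d\tau+\int_0^\infty\big(4\tau-\tfrac32\tau^3\big)_+d\tau\right]=\frac{D^2}2\Big(\frac{256}9+\frac83\Big)\le16D^2 .
$$

*Large $\tau$.* The rest of (13) is at most $\mathcal E:=\int_\Lambda^\infty L(\tau)\,d\tau/\tau$. Since $L$ is decreasing, (14) shows that on this range
$$
L(\tau)\le e^{-3\Lambda/4}\le\zeta:=e^{-N/7}.
$$
We also use the following consequence of $e^{-z}\le1/(1+z)$: for $x>0$,
$$
\int_\Lambda^\infty e^{-\tau x}\frac{d\tau}\tau\le\log\Big(1+\frac1{\Lambda x}\Big). \tag{15}
$$

To prove (7), let $j=\lfloor U/2\rfloor$. For $\tau\ge\Lambda$,
$$
L(\tau)\le\zeta^{1/2}L(\tau)^{j/U}=\zeta^{1/2}\,\mathbb E\exp\big(-\tau\tfrac jU\hat Z_j\big).
$$
As $\Lambda j/U\ge\frac45$, (15) and Jensen's inequality give
$$
\mathcal E\le\zeta^{1/2}\,\mathbb E\log\frac{\hat Z_j+5/4}{\hat Z_j}\le\zeta^{1/2}\big(\log\tfrac94+B_j\big).
$$
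This proves (7).

To prove (8), let $K\sim\mathrm{Bin}(U,1-\rho)$ and $s_0=(1-\rho)s$. Markov's inequality gives $s_0\le1$. The sum $U\hat Z_U$ stochastically dominates $sK+a(U-K)$, so
$$
L(\tau)\le\rho^Ue^{-\tau a}+\mathbb E\big[e^{-\tau sK/U};K\ge1\big]\le\rho^Ue^{-\tau a}+\frac1{\tau s_0}.
$$
The last step uses $e^{-z}\le\frac1{2z}$, then $\frac1{2K}\le\frac1{K+1}$ for $K\ge1$, and finally $\mathbb E\frac1{K+1}\le\frac1{U(1-\rho)}$. Combining this with $L\le\zeta$ and (15),
$$
\mathcal E\le\rho^U\log\Big(1+\frac1a\Big)+\int_2^\infty\min\Big(\zeta,\frac1{\tau s_0}\Big)\frac{d\tau}\tau .
$$
Since $1/(\zeta s_0)>2$, the integral equals $\zeta\big(N/7+1-\log2+\log(1/s_0)\big)$. For $N\ge10$ this is at most $\zeta\big(N/5+\log(1/s_0)\big)$, which proves (8).

*Asymptotics.* For nonconstant $r$, (6) gives a constant $c>0$ with $N\ge c/D_U$ for all large $U$. Also $D_U\to0$, and $B_{\lfloor U/2\rfloor}$ is eventually bounded by monotonicity. The last term of (7) is thus $o(D_U^2)$, and (9) follows. ∎

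## C Finding the worst-case weights

**Proof of Proposition 3.** Let $\Delta=1-\int_0^1G\ge0$. If $\Delta=0$, then $\mathcal C$ contains only the law with quantile function $G$, and we take $b=a$. So assume $\Delta>0$.

*Existence.* For each $x_*\in[0,1)$, the mean constraint $\int_{x_*}^1(b-G)_+=\Delta$ determines a unique $b$. This $b$, and hence the variance of $Q_*$, is continuous in $x_*$. Since $(1-x_*)b\ge\Delta$, the variance tends to infinity as $x_*\to1$.

At $x_*=0$, every quantile function $Q$ from $\mathcal C$ satisfies $|Q-b|\ge(G-b)_+=|Q_*-b|$. The means agree, so here the variance of $Q_*$ is at most the prescribed one. The intermediate value theorem now gives an $x_*$ for which $Q_*$ belongs to $\mathcal C$.

*Extremality.* Let $c$ be the right limit of $G$ at $x_*$. Then $c<b$, because $\Delta>0$. Fix $\lambda>0$. Let $P$ be the polynomial of degree at most two for which $f(y)=e^{-\lambda y}-P(y)$ satisfies
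$$
f(c)=f(b)=f'(b)=0 .
$$
As $f'''<0$, the derivative $f'$ is strictly concave. Its zeros are $b$ and, by Rolle's theorem, some $d\in(c,b)$. So $f$ decreases up to $d$, increases on $[d,b]$, and decreases after $b$.

It follows that the maximum of $f$ over $[y,\infty)$ is attained at $y$ if $y\le c$, and at $\max(y,b)$ if $y\ge c$. Now $G(x)\le c$ for $x\le x_*$ and $G(x)\ge c$ for $x>x_*$. Hence every $Q$ from $\mathcal C$ satisfies
$$
f(Q(x))\le f(Q_*(x))\quad\text{for almost every }x .
$$
On integrating, the terms involving $P$ cancel, because the first two moments agree. Thus $Q_*$ maximizes $\mathbb Ee^{-\lambda r}$ over $\mathcal C$ for every $\lambda>0$. By the identity in (2), it maximizes $B_U$ for every $U$. ∎
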